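# Deterministic Online AUC Maximization: Tight Memory Bounds in High Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Online AUC maximization compares each new example with all earlier examples of the other class, and the standard way to do this in bounded memory is to keep a random sample. We determine the cost of giving up the randomness. Consider the pairwise hinge loss on $T$ examples in the unit ball of $\mathbb R^d$, with comparators of norm at most 3. Let a deterministic learner keep $s$ examples exactly, along with $md$ bits that it may use in any way. For large $T$, $s+m\le T^{0.9}$ and $d\ge C(s+m+\log^2T)$, we prove that its worst-case regret is

$$\Omega\left(\frac{T^2}{\sqrt{1+m/\log T+s/\log^2T}}\right).$$

The bound is information-theoretic and places no restriction on how the learner reads or combines examples. It is attained up to a constant factor when $m\ge1$ and $d\ge T^3$, if running time is unrestricted.

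## 1. Introduction

The Area Under the ROC curve (AUC) is an average over pairs of examples with different labels, so an online learner for it must remember something about the past. Zhao et al. (2011) proposed to remember a weight vector and two buffers of fixed size, maintained by reservoir sampling (Vitter, 1985). With projected updates, a random buffer of size $O(\varepsilon^{-2})$ gives expected regret $\varepsilon T^2$ on every sufficiently long stream (Kar et al., 2013; see also Section 4.1).

This guarantee depends on the stream being unrelated to the learner's coin flips. It is natural to ask whether a more careful rule could do as well on every stream. Such a rule might retain informative examples, hash the discarded ones, or encode corrections in the weight vector. The difficulty in ruling this out is that $d$ words of memory already store the sum of all examples, and that buffered examples and arbitrary bits can interact.

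We show that no such rule exists. Our lower bound (Theorem 1) covers every deterministic learner with $s$ buffered examples and $md$ further bits, provided $s+m\le T^{0.9}$ and $d\ge C(s+m+\log^2T)$. For $m\ge1$ and $d\ge T^3$ it is tight (Theorem 2). In that range, for $T^{-0.4}\le\varepsilon\le\varepsilon_0$, regret $\varepsilon T^2$ is achievable exactly when, up to constants, the learner has

$$\frac{d\log T}{\varepsilon^2}\ \text{ bits}\qquad\text{or}\qquad\frac{\log^2T}{\varepsilon^2}\ \text{ buffered examples}.$$

Mixing the two resources gains only a constant factor. An exactly stored example is therefore worth only about $d/\log T$ bits of unrestricted memory.

The proof uses a random stream that varies on $\Theta(\log T)$ time scales. A small memory knows little about most of these scales. A transportation inequality then lets us splice pieces of different runs so that the information lost at all scales points in one direction.

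Section 2 discusses earlier work. Section 3 defines the problem and proves the lower bound, which is our main contribution. Section 4 gives matching algorithms, and Section 5 concludes.

## 2. Related Work

**Online AUC maximization.** We use the losses and regret of Zhao et al. (2011). Kar et al. (2013) observed that the regret proof in that paper overlooks the dependence of the classifier on the buffer. They proved a high-probability bound that decays as $s^{-1/2}$, up to a logarithmic factor. Wang et al. (2013) analyze first-in-first-out buffers, with generalization guarantees for i.i.d. data. Gao et al. (2013) avoid buffers by using the square loss. Andoni et al. (2020) and Li et al. (2023) prove space lower bounds for the hinge loss in streams. These apply to randomized algorithms and, at fixed accuracy, do not grow with the stream length.

**Deterministic streaming.** The closest lower bounds concern quantiles and counting. Cormode & Veselý (2020) show that deterministic comparison-based quantile summaries must store $\Omega(\varepsilon^{-1}\log(\varepsilon T))$ items. Deterministic approximate counting needs $\Omega(\log T)$ bits even with a clock (Ajtai et al., 2022), and Xu (2025) extends this to many counters. The idea of charging information separately to each time scale appears in work on the coin problem (Braverman et al., 2020). Our bound multiplies the logarithmic cost by the accuracy cost $d/\varepsilon^2$, and it allows stored examples without a comparison-based or linear-span assumption.

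On the algorithmic side, Karnin & Liberty (2019) obtain deterministic streaming coresets of size $O(\varepsilon^{-2}\log^3(\varepsilon^2T))$ by merge-and-reduce, for classes with square-root discrepancy. Section 4 adapts that method and the Frequent Directions sketch of Liberty (2013).

## 3. Deterministic Online AUC Maximization

### 3.1. Problem Definition

At trial $t\in[T]$ the learner outputs $w_t\in\mathbb R^d$ and receives $(x_t,y_t)$, where $|x_t|\le1$ and $y_t\in\{-1,+1\}$. The loss and the regret are

$$\mathcal L_t(w)=\sum_{i<t:\ y_i\ne y_t}\big(1-y_t\,w\cdot(x_t-x_i)\big)_+,\qquad R_T=\sum_{t=1}^T\mathcal L_t(w_t)-\min_{|w|\le D}\sum_{t=1}^T\mathcal L_t(w).$$

The learner's outputs need not be bounded. Always playing $w_t=0$ gives $R_T\le T^2/4$.

The state of an **$(s,m)$-learner** consists of at most $md$ bits and a buffer of at most $s$ received examples, stored exactly with their labels and arrival times. The output $w_t$ is an arbitrary function of $t$ and the current state. The next state is an arbitrary function of $t$, the current state and $(x_t,y_t)$, except that a buffered example must be either the new one or one already in the buffer. These functions are deterministic and may depend on $T$.

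We write $C,c,T_0$ for positive absolute constants and $I(\cdot\,;\cdot)$ for mutual information in nats.

### 3.2. A Lower Bound for All Deterministic Learners

Fix an $(s,m)$-learner with $T\ge T_0$, $s+m\le T^{0.9}$ and $d\ge C(s+m+\log^2T)$. Let $L=\lfloor(\log_2T)/20\rfloor$, and let $K$ be the smallest power of two with

$$K\ge1+72\left(\frac{4m}{L}+\frac{10s}{L^2}\right).\tag{1}$$

Put $b=K\lfloor T/(4K2^L)\rfloor$, $n=b2^L$ and $q=d-K-1$. For large enough $T_0$ and $C$,

$$b\ge KL,\qquad T/8\le n\le T/4,\qquad T\ge8\sqrt K,\qquad q\ge\max\{d/2,\ K,\ L\ln(2T+1),\ 144\ln T\}.\tag{2}$$

#### 3.2.1. The Random Stream

For $\ell=0,\dots,L$, divide $[n]$ into consecutive *blocks* of length $b2^\ell$, said to have level $\ell$. Blocks of level 0 are *leaves*. Every other block $P$ is *inner*, with first half $P'$ and second half $P''$. Sums over $P$ run over inner blocks, so $\sum_P|P|=nL$. Assign index $i$ to the group $k(i)\in[K]$ with $k(i)\equiv i\pmod K$.

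Draw independent standard Gaussian vectors in $\mathbb R^q$: one vector $e_i$ for each $i\in[n]$, and one vector $g_{P,k}$ for each inner block $P$ and each $k\in[K]$. We call these the *innovations*, and write $g_P=(g_{P,k})_{k\in[K]}$. Define

$$Z_i=e_i+\frac1{\sqrt L}\sum_{P:\ i\in P'}g_{P,k(i)}.$$

We next make these vectors bounded and finitely valued. Call a sequence $(z_i)_{i\in J}$ on a leaf $J$ *admissible* if its terms lie in the lattice $(T\sqrt q)^{-1}\mathbb Z^q$ and

$$|z_i|\le3\sqrt q\quad(i\in J),\qquad\sum_{i\in J}(v\cdot z_i)^2\le\frac{36bq}K\quad(|v|=1).\tag{3}$$

A sequence on a larger block is admissible if it is admissible on every leaf. There are finitely many admissible sequences.

On each leaf, obtain $(z_i)$ by rounding each $Z_i$ to a nearest lattice point. If the result is not admissible, replace it by zeros on that leaf. With $u_0,\dots,u_K$ the standard basis of $\mathbb R^{K+1}$, the learner receives the negative examples

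$$x_i=\left(\frac{u_0+u_{k(i)}}2,\ \frac{z_i}{6\sqrt q}\right)\in\mathbb R^d,\qquad i\in[n].\tag{4}$$

They have norm at most 1.

**Lemma 1.** *For every $i$, $\mathrm E|z_i-Z_i|^2\le q/T^2$.*

*Proof.* We use two standard facts (Vershynin, 2018). An $a\times a'$ standard Gaussian matrix has expected operator norm at most $\sqrt a+\sqrt{a'}$. A $\lambda$-Lipschitz function of a standard Gaussian vector exceeds its mean by $u$ with probability at most $e^{-u^2/(2\lambda^2)}$.

On a leaf, the matrix with rows $Z_i$ is the sum of a standard Gaussian matrix and an independent matrix consisting of $K$ independent Gaussian rows, of variance at most 1 per entry, each repeated $b/K$ times. Its operator norm has mean at most $4\sqrt{bq/K}$ and is $\sqrt{2b/K}$-Lipschitz. So the norm exceeds $5\sqrt{bq/K}$ with probability at most $e^{-q/4}$. Each $Z_i$ has variance at most 2 per coordinate, so $\Pr(|Z_i|>2\sqrt q)\le e^{-q/12}$.

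Rounding moves each vector by at most $1/T$. Outside the events above, it therefore gives an admissible sequence. Hence a leaf is replaced with probability at most $(b+1)e^{-q/12}\le T^{-10}$. Since $\mathrm E|Z_i|^4\le12q^2$, Cauchy–Schwarz gives $\mathrm E|z_i-Z_i|^2\le T^{-2}+4qT^{-5}\le q/T^2$. □

#### 3.2.2. What the State Reveals

Let $W_t$ be the state after $t$ trials. Write $W_P^{\rm in}$ and $W_P^{\rm out}$ for the states just before and just after a block $P$, and put

$$\mathcal C_P=\big(W_P^{\rm in},\ W_P^{\rm out},\ (g_Q)_{Q\supsetneq P}\big).$$

The next lemma shows that the blocks of all levels share one information budget, to which a buffered example contributes only $O(q/L)$.

**Lemma 2.** $\displaystyle\sum_P|P|\,I(g_P;\mathcal C_P)\le\frac{nLKq}{72}.$

*Proof.* Fix a leaf $J$, and let $t$ be the number of trials before it. Let $P_1\supset\dots\supset P_r$ be the inner blocks whose second half contains $J$. Their first halves $P_1',\dots,P_r'$ partition $[t]$ from left to right. We claim that

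$$\sum_{j=1}^rI(g_{P_j};\mathcal C_{P_j})\le2mq+\frac{5sq}L.\tag{5}$$

Let $V_j=(g_{P_j},(e_i)_{i\in P_j'})$, and let $O$ consist of all innovations outside $V=(V_1,\dots,V_r)$. For $i\in P_j'$ put

$$Z_i^\circ=e_i+L^{-1/2}g_{P_j,k(i)},\qquad X_i=|Z_i^\circ|^2-|e_i|^2.$$

Then $Z_i-Z_i^\circ$ is a function of $O$.

Let $B$ record the bit string in $W_t$, the arrival times of the buffered examples, and whether each of their leaves was replaced by zeros. It takes at most $2^{md}(2T+1)^s$ values, and it determines the set $S$ of these arrival times. The state $W_t$ is a function of $(O,B,Z_S^\circ)$.

The examples after trial $t$ are functions of $O$. The examples before $P_j$, and the vectors $g_Q$ with $Q\supsetneq P_j$, are functions of $(O,V_{<j})$. Therefore

$$\mathcal C_{P_j}\ \text{ is a function of }\ (O,B,Z_S^\circ,V_{<j}).\tag{6}$$

Condition on $O$ and $B$, which fixes $S$. Form $\widetilde V$ from $V$ by replacing $e_i$ with $Z_i^\circ$ for $i\in S$. This linear map has determinant 1. So on its support, the conditional density of $\widetilde V$ relative to the standard Gaussian is

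$$\frac{\exp\big(\frac12\sum_{i\in S}X_i\big)}{\Pr(B\mid O)}.$$

The expected relative entropy is thus $H(B\mid O)+\frac12\mathrm E\sum_{i\in S}X_i$.

Expand this relative entropy by the chain rule. Reveal $Z_S^\circ$ first, then $g_{P_1}$, then the remaining $e_i$ of $P_1'$, then $g_{P_2}$, and so on. All terms are nonnegative. Since $g_{P_j}$ is unconditionally standard Gaussian, its term has expectation $I(g_{P_j};O,B,Z_S^\circ,V_{<j})$. By (6),

$$\sum_jI(g_{P_j};\mathcal C_{P_j})\le md\ln2+s\ln(2T+1)+\frac s2\,\mathrm E\max_{i\le t}(X_i)_+.$$

Integrating first over $e_i$ gives $\mathrm Ee^{X_i/4}=(1-\frac3{4L})^{-q/2}\le e^{q/L}$. Jensen's inequality then gives $\mathrm E\max_i(X_i)_+\le4(\ln(T+1)+q/L)$. Now (5) follows from (2).

Multiply (5) by $b$ and sum over all leaves. Each $P$ receives total weight $|P|/2$, so

$$\sum_P|P|\,I(g_P;\mathcal C_P)\le nLq\left(\frac{4m}L+\frac{10s}{L^2}\right).$$

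The lemma follows from (1). □

We convert small information into exact independence with the inequality of Talagrand (1996): any law $\nu$ on $\mathbb R^q$ can be coupled with $N(0,I_q)$ so that the mean squared distance is at most $2\,\mathrm{KL}(\nu\,\|\,N(0,I_q))$. Optimal couplings can be chosen measurably in $\nu$ (Villani, 2009, Corollary 5.22).

**Lemma 3.** *There are fixed signs $\sigma\in\{-1,1\}^K$, and standard Gaussian vectors $\xi_P\in\mathbb R^q$ on an extension of the probability space, such that:*

*(a) each $\xi_P$ is independent of $\big(\mathcal C_P,(\xi_Q)_{Q\supsetneq P}\big)$;*

*(b) $\displaystyle\sum_P\mathrm E\Big[\xi_P\cdot\sum_{i\in P}\sigma_{k(i)}Z_i\Big]\ge\frac{nq\sqrt L}{4\sqrt K}$.*

*Proof.* Put $\gamma_P^\sigma=K^{-1/2}\sum_k\sigma_kg_{P,k}$. As $\sigma$ runs over the rows of a $K\times K$ Hadamard matrix, these are independent standard Gaussian vectors. Hence $\sum_\sigma I(\gamma_P^\sigma;\mathcal C_P)\le I(g_P;\mathcal C_P)$. By Lemma 2, some row $\sigma$ satisfies

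$$\sum_P|P|\,I(\gamma_P^\sigma;\mathcal C_P)\le nLq/72.$$

Fix this row and write $\gamma_P=\gamma_P^\sigma$.

Apply Talagrand's inequality to the conditional law of $\gamma_P$ given $\mathcal C_P$. Generate $\xi_P$ from $(\mathcal C_P,\gamma_P)$ according to the resulting coupling, using fresh randomness for each $P$. Then $\xi_P$ is standard Gaussian and independent of $\mathcal C_P$. Moreover,

$$\delta_P^2:=q^{-1}\mathrm E|\xi_P-\gamma_P|^2\le2q^{-1}I(\gamma_P;\mathcal C_P).$$

By Cauchy–Schwarz,

$$\sum_P|P|\,\delta_P\le nL/6.\tag{7}$$

For (a), let $N_P$ consist of the innovations $e_i$ with $i\in P$ and $g_Q$ with $Q\subseteq P$. Let $O_P$ consist of all other innovations. The pair $U=(W_P^{\rm in},(g_Q)_{Q\supsetneq P})$ is a function of $O_P$, and $W_P^{\rm out}$ is a function of $(U,N_P)$. Given $U$, the pair $(N_P,W_P^{\rm out})$ is therefore independent of $O_P$. It follows that $N_P$ and $O_P$ are independent given $\mathcal C_P$.

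For $Q\supsetneq P$, the pair $(\mathcal C_Q,\gamma_Q)$ is a function of $(O_P,W_P^{\rm out})$. So $\xi_P$ and $(\xi_Q)_{Q\supsetneq P}$ are independent given $\mathcal C_P$. Since $\xi_P$ is also independent of $\mathcal C_P$, (a) follows.

For (b), put $\alpha_P=|P|/\sqrt{KL}$ and write

$$\sum_{i\in P}\sigma_{k(i)}Z_i=A_P+\frac{\alpha_P}2\gamma_P+Y_P,\qquad Y_P=\sum_{Q\subsetneq P}\frac{\alpha_Q}2\gamma_Q+\sum_{i\in P}\sigma_{k(i)}e_i.$$

Here $Q$ runs over inner blocks, and $A_P$ is a linear function of $(g_Q)_{Q\supsetneq P}$. Thus $\mathrm E\,\xi_P\cdot A_P=0$.

The vector $Y_P$ is centered and independent of $\gamma_P$. Its variance per coordinate is at most

$$\sum_{j\ge1}2^j\left(\frac{\alpha_P}{2^{j+1}}\right)^2+|P|\le\alpha_P^2,$$

because $|P|\ge2KL$. Hence

$$\mathrm E\,\xi_P\cdot Y_P=\mathrm E(\xi_P-\gamma_P)\cdot Y_P\ge-\alpha_Pq\delta_P,\qquad\mathrm E\,\xi_P\cdot\gamma_P\ge q(1-\delta_P).$$

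The term of $P$ in (b) is therefore at least $\alpha_Pq(\frac12-\frac32\delta_P)$. Summing and using (7) proves (b). □

#### 3.2.3. Splicing Runs

If two sequences on a block take the learner from the same state to the same state, either can replace the other without affecting the rest of the run. We now make such replacements at all levels at once.

**Lemma 4.** *There are admissible sequences $z,z'$ on $[n]$ that lead to the same state $W_n$ and satisfy*

$$\Big|\sum_{i=1}^n\sigma_{k(i)}(z_i-z_i')\Big|\ge\frac{n\sqrt q}{8\sqrt K}.$$

*Proof.* For any block $P$, states $a,a'$ and $h\in\mathbb R^q$, define

$$F_P(a,a',h)=\max\ h\cdot\sum_{i\in P}\sigma_{k(i)}z_i.$$

The maximum is over admissible sequences on $P$ that take the learner from $a$ to $a'$. We use only pairs of states for which such a sequence exists. Concatenation gives

$$F_P(a,a'',h)\ge F_{P'}(a,a',h)+F_{P''}(a',a'',h).\tag{8}$$

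Let $\zeta$ be a standard Gaussian vector independent of everything else. For a block $P$ of level $\ell$, put

$$h_P=\frac1{\sqrt L}\Big(\sum_{Q\supsetneq P}\xi_Q+\sqrt\ell\,\zeta\Big),\qquad\Phi(P)=\mathrm E\,F_P(W_P^{\rm in},W_P^{\rm out},h_P).$$

By Lemma 3(a), every $h_P$ is standard Gaussian.

If $P$ is inner, then $h_{P'}=h_{P''}$, and this vector is obtained from $h_P$ by replacing $\sqrt\ell\,\zeta$ with $\xi_P+\sqrt{\ell-1}\,\zeta$. By Lemma 3(a), the replacement preserves the joint law with $(W_P^{\rm in},W_P^{\rm out})$. So (8) yields

$$\Phi(P)\ge\Phi(P')+\Phi(P'').$$

On a leaf $J$, the actual random sequence is a candidate in the maximum. Together with Lemmas 1 and 3(b), this gives

$$\begin{aligned}\Phi([n])&\ge\sum_{\text{leaves }J}\mathrm E\Big[h_J\cdot\sum_{i\in J}\sigma_{k(i)}z_i\Big]\\&\ge\frac1{\sqrt L}\sum_P\mathrm E\Big[\xi_P\cdot\sum_{i\in P}\sigma_{k(i)}Z_i\Big]-\frac{nq}T\ \ge\ \frac{nq}{8\sqrt K}.\end{aligned}$$

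At the root, $h_{[n]}=\zeta$ is independent of $W_n$. So for some final state, the set $\mathcal S$ of signed sums of admissible sequences reaching that state satisfies $\mathrm E\max_{v\in\mathcal S}\zeta\cdot v\ge nq/(8\sqrt K)$. For any fixed $v_0\in\mathcal S$, the left side equals

$$\mathrm E\max_{v\in\mathcal S}\zeta\cdot(v-v_0)\le\sqrt q\,\operatorname{diam}\mathcal S.$$

This proves the lemma. □

#### 3.2.4. From Sums to Regret

It remains to continue the two sequences so that the hinge loss detects their difference.

**Lemma 5.** *If $D\ge3$, some stream of length $T$ forces $R_T\ge cT^2/\sqrt K$.*

*Proof.* Let $x_i,x_i'$ be the examples (4) for the two sequences of Lemma 4. By the triangle inequality, one of the sets $\{k:\sigma_k=1\}$ and $\{k:\sigma_k=-1\}$, call it $G$, has the following property. With

$$\mu=\sum_{k(i)\in G}x_i,\qquad\mu'=\sum_{k(i)\in G}x_i',\qquad\Delta=\frac{\mu-\mu'}2,$$

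we have $|\Delta|\ge n/(192\sqrt K)$.

The unit vector $h=\Delta/|\Delta|$ is supported on the last $q$ coordinates. By (3), $\sum_i(h\cdot x_i)^2\le n/K$, and the same holds for the $x_i'$.

Continue both sequences with $n$ negative examples equal to $\bar x=-(\mu+\mu')/(2n)$, followed by $T-2n$ positive examples equal to $0$. Note that $|\bar x|\le1$. The learner makes the same predictions on the two continuations.

Only the positive trials incur loss. On the first stream, each has loss

$$f(w)=\sum_{i=1}^n(1+w\cdot x_i)_++n(1+w\cdot\bar x)_+.$$

Define $f'$ in the same way for the second stream, and let $N=n+|\{i\le n:k(i)\in G\}|$. Drop the terms with $k(i)\notin G$ and apply $(u)_+\ge u$ to the others. For every $w\in\mathbb R^d$, this gives

$$f(w)\ge N+w\cdot\Delta,\qquad f'(w)\ge N-w\cdot\Delta.\tag{9}$$

To construct comparators, let $a_k=1$ for $k\in G$ and $a_k=-1$ otherwise. Put

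$$p=\Big(-2u_0+K^{-1/2}\sum_ka_ku_k,\ 0\Big),\qquad\theta=\frac1{192},\qquad w^*=p-\theta h.$$

Then $|w^*|\le3$. With $\kappa=1/(2\sqrt K)$, we have $1+w^*\cdot x_i=a_{k(i)}\kappa-\theta\,h\cdot x_i$.

At $w^*$, the step leading to (9) loses at most

$$(\theta|h\cdot x_i|-\kappa)_+\le\frac{\theta^2(h\cdot x_i)^2}{4\kappa}$$

on the $i$th term. It loses nothing on the term for $\bar x$, because $p\cdot\bar x\ge0$ and $\theta|h\cdot\bar x|\le1$. Since $p\cdot\Delta=0$,

$$f(w^*)\le N-\theta|\Delta|+\frac{\theta^2n}{2\sqrt K}\le N-\frac{\theta^2n}{2\sqrt K}.$$

The same bound holds for $f'(p+\theta h)$.

By (9), the learner's loss on each positive trial, averaged over the two streams, is at least $N$. One of the streams therefore has regret at least $(T-2n)\theta^2n/(2\sqrt K)$. Now use $T/8\le n\le T/4$. □

Substituting the value of $K$ from (1) gives the main result.

**Theorem 1.** *Let $D\ge3$, $T\ge T_0$, $s+m\le T^{0.9}$ and $d\ge C(s+m+\log^2T)$. For every $(s,m)$-learner there is a stream on which*

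$$R_T\ge\frac{c\,T^2}{\sqrt{1+m/\log T+s/\log^2T}}.$$

**Remark.** Fix the coin flips of either algorithm of Zhao et al. (2011), and store its weight vector with $O(\log T)$ bits per coordinate. The result is an $(s,m)$-learner with $m=O(\log T)$, where $s$ is the total size of the two buffers. If $s=O(\log^2T)$ and $d$ is as in the theorem, every outcome of the coins has a stream with regret $\Omega(T^2)$. Changing the eviction rule or the update rule cannot prevent this. The stream depends on the coins, so the theorem does not lower-bound the expected regret of a randomized learner on a fixed stream.

## 4. Matching Algorithms

We give one algorithm for each resource. Both maintain a summary of each class and run gradient descent on the summaries.

### 4.1. Updating the Classifier

A *summary* of $x_1,\dots,x_t$ is a list of vectors $\hat x_j$ with weights $\lambda_j\ge0$ such that $\sum_j\lambda_j=t$ and $\sum_j\lambda_j|\hat x_j|\le T$. Its *error* is

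$$\sup_{|w|\le D,\ a\in\mathbb R}\Big|\sum_j\lambda_j(a+w\cdot\hat x_j)_+-\sum_i(a+w\cdot x_i)_+\Big|.$$

Define $\widehat{\mathcal L}_t$ like $\mathcal L_t$, with the summary of the opposite class in place of its examples.

**Lemma 6.** *Suppose both summaries have error at most $E_t$ before trial $t$. Run projected gradient descent on $\widehat{\mathcal L}_t$ over the ball of radius $D$, restarting from $0$ every $\tau\le T$ trials. With step size $D/(2T\sqrt\tau)$,*

$$R_T\le2\sum_tE_t+\frac{4DT^2}{\sqrt\tau}.$$

*Proof.* On the ball, $|\widehat{\mathcal L}_t-\mathcal L_t|\le E_t$. Each $\widehat{\mathcal L}_t$ is convex and $2T$-Lipschitz. By the standard bound for gradient descent (Zinkevich, 2003), each of the at most $2T/\tau$ epochs has regret at most $2DT\sqrt\tau$ on these losses. □

For independent random signs $\epsilon_j$ and vectors $v_j$ in the unit ball, the contraction inequality (Ledoux & Talagrand, 1991, Theorem 4.12) gives

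$$\mathrm E\sup_{|w|,|a|\le D}\Big|\sum_{j=1}^N\epsilon_j(a+w\cdot v_j)_+\Big|\le2\,\mathrm E\sup_{|w|,|a|\le D}\Big|\sum_{j=1}^N\epsilon_j(a+w\cdot v_j)\Big|\le4D\sqrt N.\tag{10}$$

For summaries made of received examples, offsets with $|a|>D$ contribute no further error, since the total weights agree.

By symmetrization and (10), $s$ independent uniform samples form a summary with expected error $O(DT/\sqrt s)$. Lemma 6 with $\tau=T$ then gives expected regret $O(DT^2/\sqrt s+DT^{3/2})$. This is the randomized benchmark mentioned in the introduction.

### 4.2. A Summary Made of Examples

We use merge-and-reduce, but delay each halving. This lets us estimate the errors of all levels together. Let $\Lambda=1+\lfloor\log_2T\rfloor$ and fix an integer $B\ge1$.

> **Algorithm 1: Delayed halving.** Each level $\ell<\Lambda$ has a *filling* list and at most one *waiting* batch. Examples at level $\ell$ have weight $2^\ell$. New examples enter the filling list of level 0. Whenever a filling list reaches $2B$ examples:
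>
> 1. If that level has a waiting batch, keep one example from each of its $B$ pairs and append these to the next level's filling list.
> 2. Split the full list into $B$ pairs and make it the waiting batch.

The choices in step 1 are specified in the following proof.

**Lemma 7.** *Suppose $4B\Lambda\le T$. Algorithm 1 can be run deterministically with $4B\Lambda$ examples and $O(TB^2\Lambda^2\log T)$ bits, so that its error is always at most $5DT\sqrt{\Lambda/B}$.*

*Proof.* Give each pair $(v,v')$ a sign $\epsilon$ that indicates which example is kept. For $f(v)=(a+w\cdot v)_+$ and a batch $Q$, put $e_Q(f)=\sum_{\text{pairs of }Q}\epsilon\,(f(v)-f(v'))$. Halving $Q$ at level $\ell$ changes the weighted sum of $f$ by $2^\ell e_Q(f)$.

Let $\mathcal Q_j$ be the set of waiting batches after the $j$th arrival has been processed. Define the following function of their signs:

$$c_j=\sup_{|w|,|a|\le D}\Big|\sum_{Q\in\mathcal Q_j}e_Q(f)\Big|.$$

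By (10), its mean over uniform signs is at most $8D\sqrt{\Lambda B}$.

At arrival $j$, record the coordinates of the waiting examples in an orthonormal basis of their span, rounding each vector to within $1/T$. This defines a function $\tilde c_j$ with $|\tilde c_j-c_j|\le D$ for all signs. These records and all chosen signs fit in the stated number of bits.

After $t$ arrivals, let $\Psi_t$ be the mean of $\sum_{j\le t}\tilde c_j$ over the signs not yet chosen. When halving a batch, choose its signs so that this mean does not increase. Each new term has none of its signs chosen yet, so $\Psi_t\le t(8D\sqrt{\Lambda B}+D)$.

By induction on $\ell$, the list at level $\ell$ fills once every $2^{\ell+1}B$ arrivals. Each halved batch of level $\ell$ therefore belongs to exactly $2^{\ell+1}B$ of the sets $\mathcal Q_j$. The total error on $f$ is

$$\frac1{2B}\sum_{j\le t}\ \sum_{Q\in\mathcal Q_j\text{ already halved}}e_Q(f).$$

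Unchosen signs have mean zero. By Jensen's inequality, the absolute value of this error is at most $(\Psi_t+tD)/(2B)\le5DT\sqrt{\Lambda/B}$. □

### 4.3. A Summary Made of Bits

We run Frequent Directions (Liberty, 2013) while tracking the row operations that it performs.

For rounding, recall that a ball of radius $r_0$ in an $N$-dimensional normed space has a $\rho/2$-net of at most $(1+4r_0/\rho)^N$ points. Include $0$ in the net, and shrink a vector by $\rho/2$ before rounding it. Rounding then moves the vector by at most $\rho$ and does not increase its norm.

**Lemma 8.** *For $1\le r<T\le d$, a summary with error $O(DT/\sqrt r)$ can be maintained deterministically in $O(rd\log T)$ bits.*

*Proof.* Let $X$ have the $t$ received examples as rows, and write $\|\cdot\|$ for the operator norm. Maintain $S\in\mathbb R^{r\times d}$, initially zero, and $A\in\mathbb R^{r\times t}$. When $x$ arrives, append $x^\top$ to $S$ to obtain $\bar S$, and put $\bar A=\operatorname{diag}(A,1)$.

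Let $s_1\ge\dots\ge s_{r+1}$ be the singular values of $\bar S$, with left singular vectors $v_j$. Let $M$ have rows $(1-s_{r+1}^2/s_j^2)^{1/2}v_j^\top$ for $j\le r$, using a zero row if $s_j=0$. Then $\|M\|\le1$, and

$$(M\bar S)^\top M\bar S=\bar S^\top\bar S-s_{r+1}^2\Pi$$

for a projection $\Pi$ of rank $r+1$. Replace $S$ by $M\bar S$ and $A$ by $M\bar A$. Round them to within $\rho=T^{-4}$, in the Frobenius and operator norms respectively.

Let $\beta$ be the sum of the values $s_{r+1}^2$ so far. By induction,

$$\|A\|\le1,\qquad\|S\|_F^2\le t-(r+1)\beta,$$

$$\|S-AX\|\le2t\rho\sqrt T,\qquad\|X^\top X-S^\top S\|\le\beta+2t\rho\sqrt T.$$

The two matrices therefore need $O(r(d+T)\log T)$ bits. Since $(I-A^\top A)^2\preceq I-A^\top A$, every unit vector $w$ satisfies

$$|(X-A^\top AX)w|^2\le|Xw|^2-|AXw|^2\le\frac T{r+1}+6\rho T^2.$$

Hence $\|X-A^\top S\|=O(\sqrt{T/r})$.

Use the rows $\hat x_i$ of $A^\top S$ as the summary, each with weight 1. By Cauchy–Schwarz, $\sum_i|\hat x_i|\le T$, and the error is at most $\sup_{|w|\le D}\sum_i|w\cdot(x_i-\hat x_i)|=O(DT/\sqrt r)$. □

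**Theorem 2.** *Let $D\ge1$, $T\ge T_0$, $m\ge1$, $s+m\le T^{0.9}$ and $d\ge T^3$. There is an $(s,m)$-learner that, on every stream, has*

$$R_T\le\frac{CD\,T^2}{\sqrt{1+m/\log T+s/\log^2T}}.$$

*Proof.* Use the best of the following three learners.

The first plays $w_t=0$ and has regret at most $T^2/4$.

The second applies when $s\ge16\Lambda$. Take $B=\lfloor s/(16\Lambda)\rfloor$ and epochs of length $\tau=\lfloor s/2\rfloor$. Keep the current epoch's examples exactly, and pass them to one copy of Algorithm 1 per class when the epoch ends. This uses at most $s$ examples and $O(Ts^2\log T)\le d$ bits. The iterate $w_t$ need not be stored, because it can be recomputed from the start of the epoch. Lemmas 6 and 7 give regret $O(DT^2\log T/\sqrt s)$.

The third applies when $m\ge C\log T$. Use Lemma 8 with $r=\lfloor cm/\log T\rfloor\ge1$, and take $\tau=T$. Store $w_t$ to within $DT^{-4}$ using $O(d\log T)$ bits. Each rounding increases the squared distance to a comparator by at most $5D^2T^{-4}$, which adds $O(D)$ in total to the gradient descent bound. Lemmas 6 and 8 give regret $O(DT^2\sqrt{\log T/m})$. □

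## 5. Conclusion

For fixed $D\ge3$ and in the range of Theorem 2, the minimax regret of deterministic online AUC maximization is

$$\Theta\left(\frac{T^2}{\sqrt{1+m/\log T+s/\log^2T}}\right).$$

Randomness is thus essential to the fixed-size buffers of Zhao et al. (2011) in high dimension. A deterministic learner that stores only a weight vector and a buffer needs $\Theta(\log^2T)$ times as many examples as the random sample uses for the same small regret.

Two questions remain. The lower bound holds in much smaller dimension than the matching buffer algorithm requires, and we do not know whether it is tight throughout that range. We also do not know whether the choices in Algorithm 1 can be made in polynomial time.
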